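# Limits of AUC guarantees for anomaly detection with superexperts under delayed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online combinations of anomaly detectors are often judged by their area under the ROC curve (AUC), although their guarantees concern additive losses. We show that under delayed feedback no algorithm can approach the AUC of the best detector, and we determine what can be guaranteed instead. Suppose that the best superexpert has AUC $1-\varepsilon$. On long streams with a fixed anomaly rate and delay bound, the optimal guarantee is $1-\Theta(\varepsilon^{2/3})$ if $\varepsilon$ is known in advance. If it is not known, the optimal exponent drops to $1/2$. Both exponents are already optimal for two experts and packs of at most two observations, even for randomised learners.

## 1 Introduction

An anomaly detector gives each observation a score, and an analyst inspects the highest scores first. The quality of this ordering is commonly measured by the AUC, the fraction of anomalous–normal pairs in which the anomaly has the higher score.

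Dzhamtyrova and Maple [1] combine detectors, or *experts*, by adapting Fixed-share and Variable-share [2] to outcomes that arrive in *packs* [3]. They prove that the learner's cumulative average loss is close to that of the best *superexpert*, a strategy that switches between experts. Their experiments also report a higher AUC than that of the individual detectors in nearly every setting. In this paper, we ask how far the theory can be extended to cover that comparison.

For additive losses, delay has a moderate price. Parallel copies of an algorithm multiply its regret by at most the delay [4, 5], and finer bounds are available for curved losses and for batches [6, 7]. These results do not apply to the AUC, which compares each score with all earlier and later scores.

The closest earlier result is due to Byrne [8, Example 5]. With immediate feedback, a learner can place each new score between all past anomalies and all past normal observations, and so obtain AUC $1$ on every sequence. Our algorithms and our hard examples both build on this device. Online AUC maximisation [9, 10] treats a different problem, in which a convex surrogate is minimised and old observations are rescored by the current model. Kotłowski et al. [11] show that vanishing regret can be impossible on adversarial inputs for functions of the confusion matrix. We know of no earlier bounds for the problem studied here.

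We find that the smallest delay changes the problem completely. A few packs of size two leave a misordered block in the learner's ranking. Byrne's device can then be continued above the block or below it. Which side is better depends on the future, and using both sides misorders the later observations among themselves.

## 2 Contributions

The first contribution is a lower bound on the number of misordered pairs. It rules out both vanishing AUC regret and any constant competitive ratio for $1-\mathrm{AUC}$. We match it by an algorithm with a square-root guarantee (Theorem 1).

The second contribution concerns a learner that knows a bound on the loss of the best superexpert, as in Corollary 2 of [1]. For long streams we find the minimax loss up to absolute constants. The formula covers the loss bound, the delay, the class sizes, and the numbers of experts and switches (Theorem 2). Knowing the bound changes the exponent, so no doubling trick can replace this knowledge.

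The third contribution shows that both exponents remain optimal for randomised learners on streams fixed in advance (Theorem 3). We also compute the largest AUC that delayed feedback allows on pure noise.

## 3 Framework

**Protocol 1 (Scoring with expert advice under delayed feedback).** For $t=1,\dots,T$:

1. Experts output scores $\xi_{t,d}(i)\in[0,1]$ for $d=1,\dots,D_t$ and $i=1,\dots,N$.
2. The learner outputs scores $\gamma_{t,d}\in[0,1]$ for $d=1,\dots,D_t$.
3. Nature announces outcomes $y_{t,d}\in\{0,1\}$ for $d=1,\dots,D_t$.

Here the learner sees the experts' scores for a whole pack together, as in [3]. In [1] they arrive one observation at a time. Our lower bounds therefore apply to [1] unchanged, and Proposition 1 transfers the upper bounds. Learners are deterministic unless stated otherwise.

A *stream* consists of the pack sizes, the experts' scores and the outcomes. It has $P$ anomalies ($y=1$) and $Q$ normal observations, where $1\le P\le Q$, and we write $n=P+Q$. We assume $N\ge2$ and $D_t\le D$, where $D\ge2$. Numbering the observations consecutively, define the learner's *rank loss* by
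$$R=\sum_{j:\,y_j=1}\ \sum_{l:\,y_l=0}\Big(\mathbf 1[\gamma_j<\gamma_l]+\tfrac12\mathbf 1[\gamma_j=\gamma_l]\Big)=PQ\,(1-\mathrm{AUC}).$$
A superexpert copies the scores of one expert on each pack. Let $R^*$ be the least rank loss of a superexpert with at most $k\ge0$ switches.

We use the quantities
$$\rho=\min\{D-1,\lfloor Q/P\rfloor\},\qquad Z=\rho P^2,\qquad \Delta=\frac{(k+1)D\ln N}{\rho P}.$$
Give each anomaly *mass* $1/P$, each normal observation mass $1/(\rho P)$, and each pair the product of its masses. Then $R/Z$ is the mass of the misordered pairs, with ties counted at one half.

The *key* of expert $i$ on observation $j$ is $(\xi_j(i),j)$. Keys are compared lexicographically, so every superexpert orders the observations strictly. A *cut* of an ordered set is a top segment, possibly empty.

For a subset $S$ of a set $X$ of observations, $\mathrm{fp}(S)$ is the mass of the normal observations in $S$, and $\mathrm{fn}(S)$ is the mass of the anomalies in $X\setminus S$. Given prices $a,b>0$, the *cost* of $S$ is $a\,\mathrm{fp}(S)+b\,\mathrm{fn}(S)$.

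## 4 Gap algorithms for packs

We first describe the weight update, which is a simplified form of Variable-share [2]. Suppose that $M\ge2$ advisers suffer costs $c_t(i)\in[0,B]$. Start from uniform weights and put
$$\bar c_t=\sum_iw_{t-1}(i)c_t(i),\qquad w_t(i)=\frac{w_{t-1}(i)\big(1-\frac{c_t(i)}{2B}\big)+\frac{\bar c_t}{4BM}}{1-\frac{\bar c_t}{4B}}.\tag{1}$$
The new weights again sum to one.

Within a pack we aggregate by median ranks, a rule familiar from [12]. The *median rank* of $z\in X$ is the least $j$ such that experts of total weight at least $1/2$ place $z$ among their top $j$ points of $X$.

**Protocol 2 (The routine $\mathrm{Gap}(I,a,b)$).** The input is an open interval $I$ and prices $a,b$. At step $t$ the routine receives a subset $X_t$ of the pack and acts as follows.

1. Sort $X_t$ by increasing median rank under $w_{t-1}$, breaking ties by time. Output strictly decreasing scores from $I$ along this order.
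2. Observe the outcomes and take the largest of the cheapest cuts of this order. Call its points *raised* and the other points of $X_t$ *lowered*.
3. Replace $I$ by its part strictly between the lowered and the raised scores.
4. Let $c_t(i)$ be the cost of expert $i$'s cheapest cut of $X_t$. Apply (1) with $M=N$ and $B=aD/(\rho P)$.

The *One-gap* algorithm gives every observation to $\mathrm{Gap}((0,1),1,1)$. It needs only $D$ and $\rho$, since $P$ cancels from its decisions.

The second algorithm knows the parameters of the problem and a bound $\hat R\ge R^*$. Once every superexpert has made enough errors, the past scores of a good superexpert contain a useful threshold. The algorithm waits for this moment and then splits the stream in two.

**Protocol 3 (Two-gap).** Put $\delta=\max\{(\hat R/Z)^{2/3},\Delta\}$.

1. Run One-gap until the end of the first step at which $\sum_t\bar c_t>23\delta$.
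2. Split the current interval into open halves $I^+$ (upper) and $I^-$ (lower). Start $\mathrm{Gap}(I^+,\delta^{-1/2},1)$ and $\mathrm{Gap}(I^-,1,\delta^{-1/2})$.
3. Create an adviser $(i,\vartheta)$ for each expert $i$ and each key $\vartheta$ issued so far by any expert. It votes "up" when the key of expert $i$ is at least $\vartheta$, and "down" otherwise.
4. Send each later observation to the upper or the lower routine by a weighted majority vote. An adviser's cost on a pack is the mass of the normal points it votes up plus that of the anomalies it votes down. Update the advisers' weights by (1) with $B=D/P$.

## 5 Competing with superexperts in AUC

The first theorem concerns a learner that has no prior bound on $R^*$. All proofs are in the Appendix.

**Theorem 1.**

(a) *On every stream, One-gap satisfies*
$$R\le1440\big(\sqrt{ZR^*}+(k+1)DP\ln N\big).$$

(b) *For every learner and every $x\in\{1/P,2/P,\dots,1\}$ there is a stream on which*
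$$R\ge xZ/8\qquad\text{and}\qquad R^*\le x\min\{Z,4R\}.$$
*In particular, $R\ge\sqrt{ZR^*/32}$ on this stream. Two experts and no switches suffice.*

Fix $D$, $N$ and $k$, take $x$ small, and let $P$ grow. The stream in (b) has $R^*\le xZ$, and the additive term in (a) becomes negligible compared with $R$. Hence $\sqrt{ZR^*}$ cannot be replaced by $Zf(R^*/Z)$ for any $f$ with $f(0)=0$ and $f(u)=o(\sqrt u)$.

Now let $V(\hat R)$ be the least rank loss that a learner can guarantee on all streams with $R^*\le\hat R$. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 2.** *Suppose that $0\le\hat R\le Z$ and*
$$P\ge(k+1)D^2\ln^2(Nn).\tag{2}$$
*Then*
$$V(\hat R)\asymp Z^{1/3}\hat R^{2/3}+(k+1)DP\ln N,$$
*and Two-gap attains the upper bound.*

Put $\kappa=Z/(PQ)$, which is within a factor of two of $\min\{1,DP/Q\}$. Dividing by $PQ$ gives the following form.

**Corollary 1.** *Assume (2), and suppose it is known that some superexpert with at most $k$ switches has AUC at least $1-\varepsilon$, where $\varepsilon\le\kappa$. The best possible guarantee is*
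$$1-\mathrm{AUC}\asymp\kappa^{1/3}\varepsilon^{2/3}+\frac{(k+1)D\ln N}{Q}.$$

An improvement on the square-root bound at one level must be paid for, by a comparable factor, at another level.

**Corollary 2.** *Let $x$ be as in Theorem 1(b), and let $u>0$. Suppose that a learner has $R<xZ/8$ whenever $R^*\le uZ$. Then on some stream with $R^*>uZ$ it has*
$$R\ge\frac{\sqrt u}{4x}\sqrt{ZR^*}.$$

The next theorem shows that the exponents do not depend on nature's ability to react to the learner.

**Theorem 3.** *Let $N=D=2$, $k=0$ and $P=Q$, and let $f$ be nondecreasing. Suppose there are randomised learners, one for each $P$, such that*
$$\mathbb E[1-\mathrm{AUC}]\le f(R^*/P^2)+o(1)\qquad(P\to\infty)$$
*uniformly over streams fixed in advance. Then*

(a) *$f(\varepsilon)\ge\varepsilon^{2/3}/6000$ for every $\varepsilon\in(0,1]$;*

(b) *there is no $\sigma>1/2$ for which $f(\varepsilon)=O(\varepsilon^\sigma)$ as $\varepsilon\to0$.*

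Finally, we return to the exact protocol of [1].

**Proposition 1.** *Suppose that the scores within a pack must be issued one at a time. The upper bounds of Theorems 1 and 2 then hold with constants depending only on $N$. For a randomised learner and a stream fixed in advance, they hold in expectation with absolute constants.*

## 6 Examples

### 6.1 A constant gap with two experts

Take $N=D=2$, let $P=Q$ be a multiple of $8$, and put $x=1/8$ in Theorem 1(b). Every learner then ends with an AUC at least $1/128$ below that of the better expert, however long the stream is. The hard stream can be computed in advance, so the experts may be fixed tables of scores that never see an outcome.

The construction uses scores with long binary expansions. These are unnecessary against a learner that uses the experts' scores only through comparisons. For such a learner, all the scores can be replaced by their ranks divided by $Nn$, which changes neither its behaviour nor any rank loss.

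### 6.2 Fixed-share and Variable-share

The algorithms of [1] have no worst-case AUC guarantee. Fix the outcomes, and let two experts output $\frac12+\tau(2y-1)$ and $\frac12-2\tau(2y-1)$. As $\tau\to0$, all weights tend to $1/2$ by continuity and symmetry. In both games of [1], the prediction is the weighted mean of the scores up to $O(\tau^2)$. It therefore equals $\frac12-\frac\tau2(2y-1)+o(\tau)$. For small $\tau>0$ the learner has AUC $0$, while the first expert has AUC $1$.

### 6.3 Pure noise

**Proposition 2.** *Let there be $T$ packs of size $D$. Let the outcomes be independent Bernoulli$(p)$ variables, $0<p<1$, that are independent of the experts. As $T\to\infty$, the largest expected AUC tends to*
$$\frac12+\frac{M_D}{2Dp(1-p)},\qquad M_D=\mathbb E\max_{0\le j\le D}\sum_{l=1}^j(y_l-p).$$

For $D=1$ the limit is $1$, which is Byrne's observation. For $D=2$ and $p=1/2$ it is $7/8$. Thus $1/2$ is not the correct baseline for a detector that receives feedback.

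## 7 Conclusions

The guarantees of [1] cannot be extended to the AUC. Under delayed feedback, the error $\varepsilon$ of the best superexpert becomes $\varepsilon^{2/3}$ if it is known and $\varepsilon^{1/2}$ if it is not. The numbers of experts and switches affect only a term that vanishes on long streams.

Our algorithms are meant to show that the lower bounds are tight. Their constants are large, and they use scores of unbounded precision. The sharp constants remain open, as does the minimax loss on streams too short for (2).

## Appendix

**Lemma 1.** *Under (1), every sequence of advisers $i_t$ with at most $k$ switches satisfies*
$$\sum_t\bar c_t\le4\sum_tc_t(i_t)+15(k+1)B\ln M.$$

*Proof.* Rescale so that $B=1$. Consider one segment on which $i_t=i$, and take all sums over this segment. If $\sum\bar c_t<1$, the bound for the segment is immediate. Otherwise let $s$ be the first step at which the partial sum reaches $1$. That partial sum is less than $2$.

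Since $1-c/2\ge e^{-c}$ on $[0,1]$, iterating (1) gives
$$w_s(i)\ge\frac1{4M}\exp\Big(-\sum_{t\le s}c_t(i)\Big).$$
Each later step multiplies this weight by at least $\exp(\bar c_t/4-c_t(i))$. The weight never exceeds $1$, so
$$\sum\bar c_t\le2+4\ln(4M)+4\sum c_t(i)\le15\ln M+4\sum c_t(i).$$
Summing over the segments proves the lemma. ∎

**Lemma 2.** *In Protocol 2, the median-rank order of $X_t$ has a cut of cost at most $48\bar c_t$.*

*Proof.* Let $Y$ be the set of anomalies in $X_t$. Let $a'$ and $b'$ be the costs of one false positive and one false negative. The set $G=\{i:c_t(i)\le4\bar c_t\}$ has weight at least $3/4$. For $i\in G$ let $S_i$ be a cheapest cut of expert $i$, and put
$$F=\max_{i\in G}|S_i\setminus Y|,\qquad H=\max_{i\in G}|Y\setminus S_i|.$$
Then $a'F$ and $b'H$ are at most $4\bar c_t$, and $|Y|-H\le|S_i|\le|Y|+F$.

If $a'\ge b'$, put $j=\min_{i\in G}|S_i|$. The top $j$ points of each $i\in G$ lie in $S_i$. They give at most $F$ false positives, and hence at most $|Y|-j+F\le H+F$ false negatives. If $a'<b'$, put $j=\max_{i\in G}|S_i|$. The top $j$ points then give at most $H$ false negatives and $F+H$ false positives. In both cases, the top-$j$ cut of every $i\in G$ costs at most $12\bar c_t$.

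The points of median rank at most $j$ form a cut of the learner's order. A point misclassified by this cut is misclassified by the top-$j$ cuts of experts of weight at least $1/2$, and so by members of $G$ of weight at least $1/4$. The cut therefore costs at most $4\cdot12\bar c_t$. ∎

**Lemma 3.** *If a superexpert has rank loss at most $uZ$, and $v,v'>0$ satisfy $vv'\ge2u$, then its order has a cut with $\mathrm{fp}\le v$ and $\mathrm{fn}\le v'$.*

*Proof.* The pairs misordered by the keys have mass at most $2u$, so every cut has $\mathrm{fp}\cdot\mathrm{fn}\le2u$. Take the largest cut with $\mathrm{fp}\le v$. If it is the whole stream, then $\mathrm{fn}=0$. Otherwise the next point is normal. Adding it makes $\mathrm{fp}>v$ and leaves $\mathrm{fn}$ unchanged, so $\mathrm{fn}\le2u/v\le v'$. ∎

**Lemma 4.** *Let $X$ be the set of points received so far by $\mathrm{Gap}(I,a,b)$, and let $\hat S$ be the set of raised points.*

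(i) *The raised scores lie above the current interval, and the lowered scores lie below it.*

(ii) *If $C$ is a cut of $X$ in the order of a superexpert with at most $k$ switches, then*
$$\mathrm{cost}(\hat S)\le48\sum_t\bar c_t,\qquad\sum_t\bar c_t\le4\,\mathrm{cost}(C)+15a\Delta.$$

(iii) *If $b\ge a$, the pairs formed by a lowered anomaly and any normal point of the stream have mass at most $2\,\mathrm{fn}(\hat S)$.*

*Proof.* Part (i) holds because the intervals are nested. Part (ii) follows from Lemmas 1 and 2, since $C\cap X_t$ is a cut for the expert copied at step $t$.

For (iii), if $\rho=\lfloor Q/P\rfloor$, the total normal mass is less than $2$. Otherwise $\rho=D-1$. A cut that misses an anomaly costs at least $b/P\ge a/P$. The whole of $X_t$ then contains at most $D-1$ normal points and costs at most $a/P$. So no anomaly is ever lowered. ∎

**Lemma 5.** *For a number $\theta$, let $\alpha$ be the mass of the anomalies with $\gamma\le\theta$, and let $\beta$ be the mass of the normal points with $\gamma\ge\theta$.*

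(i) *We have $R/Z\ge\alpha\beta/2$.*

(ii) *Suppose there are $m$ disjoint groups, each consisting of an anomaly and $\nu$ normal points that the learner scores at least as high as it. If $\theta$ is a median of the scores of these anomalies, then $\alpha\ge m/(2P)$ and $\beta\ge\nu m/(2\rho P)$.*

*Proof.* Every pair counted by $\alpha\beta$ is misordered or tied, which gives (i). In (ii), at least $m/2$ of the anomalies have scores at most $\theta$. At least $m/2$ have scores at least $\theta$, and so do the normal points in their groups. ∎

The lower bounds use three constructions, all made of packs of size one.

- In a *duel at $\theta$*, nature declares an observation normal if $\gamma\ge\theta$ and anomalous otherwise. Every observation thus adds its mass to $\alpha$ or to $\beta$.
- An expert *bisects* an interval by outputting its midpoint, then keeping the lower half after an anomaly and the upper half otherwise. It orders these observations perfectly, as in [8].
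- *Padding* completes the class sizes to $P$ and $Q$. Every expert gives score $1$ to the added anomalies and $0$ to the added normal points.

**Proof of Theorem 1.**

(a) Put $u=R^*/Z$. Apply Lemma 3 with $v=v'$ decreasing to $\sqrt{2u}$. It shows that the best superexpert has a cut of cost at most $2\sqrt{2u}$. By Lemma 4(i), every pair that the learner misorders or ties contains a raised normal point or a lowered anomaly. Parts (iii) and (ii) of that lemma give
$$R/Z\le\mathrm{fp}(\hat S)+2\,\mathrm{fn}(\hat S)\le96\big(8\sqrt{2u}+15\Delta\big)\le1440(\sqrt u+\Delta).$$

(b) The stream opens with $xP$ packs of size $\rho+1\le D$, on which every expert outputs $1/2$. In each pack, nature makes a point with the lowest learner's score anomalous and the others normal. Lemma 5(ii) gives a number $\theta$ with $\alpha,\beta\ge x/2$.

A duel at $\theta$ follows, and then padding. During the duel, expert 1 bisects $(1/2,1)$ and expert 2 bisects $(0,1/2)$. Any other experts copy expert 1.

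Let $p$ and $q$ be the anomalous and normal masses of the duel. The ties in the opening cost each expert $x^2/2$. Expert 1 also misorders the normal points of the duel against the opening anomalies, at a cost of $xq$. Expert 2 misorders the anomalies of the duel against the opening normal points, at a cost of $xp$. They make no other errors. Therefore
$$\frac{R^*}Z\le x\Big(\frac x2+\min\{p,q\}\Big),\qquad\frac RZ\ge\frac12\Big(\frac x2+p\Big)\Big(\frac x2+q\Big).\tag{3}$$

Stop the duel as soon as $\max\{p,q\}=1-x$. At most $P$ anomalies and $\rho P\le Q$ normal points have been used, so padding is possible. Put $s=x/2+\min\{p,q\}$, so that $x/2\le s\le1$. Then (3) gives $R^*/Z\le xs$ and $R/Z\ge s/4$. These imply the stated inequalities, and also $R^2\ge xZR/8\ge ZR^*/32$. ∎

**Proof of Theorem 2.** Put $u=\hat R/Z\le1$. Condition (2) gives $\Delta\le1$, and hence $\delta\le1$. Since $D>\rho$, we also have $\Delta\ge(k+1)\ln2/P$.

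*Lower bound of order $\Delta$.* We begin with a halving argument in the style of [13]. Put $h=\lfloor D/2\rfloor$ and $\ell=\lfloor\log_2N\rfloor$. Assign $\ell$-bit strings to the experts so that every string is used.

The stream opens with $k+1$ rounds, each consisting of $\ell$ packs of size $2h$. Divide each pack into two halves, and match the halves into $h$ pairs. In the $j$th pack of a round, each expert gives score $1$ to the half selected by its $j$th bit and $0$ to the other half.

For one of the halves, the learner's score is at most that of the partner in at least $h/2$ pairs. Nature makes this half anomalous and the other half normal. In each round some expert's scores equal the outcomes. Meanwhile the learner collects at least
$$(k+1)\ell h/2\ge(k+1)D\ln N/12$$
disjoint misordered or tied pairs. Lemma 5(ii), with $\nu=1$, gives $\theta$ with $\alpha,\beta\ge\Delta/24$.

By (2), each class has so far used at most $P/2$ points, and hence mass at most $1/2$. Run a duel at $\theta$, with all experts bisecting $(0,1)$, until one class has total mass $1$. Then pad the stream. Now $R^*=0$ and $\max\{\alpha,\beta\}\ge1/2$. Hence $V(\hat R)/Z\ge\Delta/96$.

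*Lower bound of order $u^{2/3}$.* Put $x=\lfloor P(2u/5)^{2/3}\rfloor/P$. If $x=0$, then $u^{2/3}\le2/P\le3\Delta$, and the previous bound suffices. Otherwise $x\ge\frac12(2u/5)^{2/3}$.

Put $K=\lceil P\sqrt x\rceil/P$, so that $\sqrt x\le K\le2\sqrt x$. Use the stream of Theorem 1(b), but stop the duel as soon as either $\min\{p,q\}=K$ or $\max\{p,q\}=1-x$. By (3),
$$R^*/Z\le x\big(x/2+2\sqrt x\big)\le\tfrac52x^{3/2}\le u.$$
In the first stopping case $R/Z\ge K^2/2\ge x/2$, and in the second $R/Z\ge x/8$. Hence $V(\hat R)/Z\ge u^{2/3}/30$.

*Upper bound.* Fix a superexpert $\mathcal S$ with at most $k$ switches and rank loss at most $uZ$. Note that $u\le\delta^{3/2}$ and $\Delta\le\delta$.

In the first stage of Two-gap, each $\bar c_t$ is at most $D/(\rho P)\le2\delta$, so $\sum\bar c_t\le25\delta$. By Lemma 4(ii), this stage has $\mathrm{fp}+\mathrm{fn}=O(\delta)$. If it lasts to the end of the stream, then $R/Z=O(\delta)$ as in Theorem 1(a).

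Otherwise $\sum\bar c_t>23\delta$. By Lemma 4(ii), every cut of the first-stage points in the order of $\mathcal S$ then has $\mathrm{fp}+\mathrm{fn}>2\delta$. Take the smallest of these cuts with $\mathrm{fp}\ge\delta$. It exists because the full cut has $\mathrm{fn}=0$. Its lowest point is normal, and we denote the key of that point by $\vartheta$.

Removing this point gives $\mathrm{fp}<\delta$, and hence $\mathrm{fn}>\delta$. So $\mathcal S$ has normal mass at least $\delta$ at or above $\vartheta$, and anomalous mass at least $\delta$ below $\vartheta$. On the whole stream, the cut at $\vartheta$ satisfies $\mathrm{fp}\cdot\mathrm{fn}\le2u$. Each of its two error masses is therefore at most $2u/\delta\le2\sqrt\delta$.

Let $i_t$ be the expert copied by $\mathcal S$ at step $t$. The advisers $(i_t,\vartheta)$ switch at most $k$ times and have total cost at most $4\sqrt\delta$. There are at most $N^2n$ advisers, and a weighted majority vote costs at most twice their mean cost. By Lemma 1, the total mass of the normal points sent up and the anomalies sent down is at most
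$$32\sqrt\delta+60\,\frac{(k+1)D\ln(Nn)}P\le32\sqrt\delta+60\sqrt{\frac{k+1}P}=O(\sqrt\delta),\tag{4}$$
where the inequality uses (2).

By Lemma 3, $\mathcal S$ has a cut with $\mathrm{fp}\le\delta$ and $\mathrm{fn}\le2\sqrt\delta$. It has another with $\mathrm{fp}\le2\sqrt\delta$ and $\mathrm{fn}\le\delta$. Restrict the first to the points sent up and the second to the points sent down. Each costs at most $3\sqrt\delta$ at the prices of its routine. Marking the upper and lower routines by $+$ and $-$, Lemma 4(ii) gives
$$\mathrm{fp}^+=O(\delta),\qquad\mathrm{fn}^+=O(\sqrt\delta),\qquad\mathrm{fp}^-=O(\sqrt\delta),\qquad\mathrm{fn}^-=O(\delta).\tag{5}$$

By Lemma 4(i), the learner's scores form three strictly ordered zones.

- The top zone holds the points raised in the first stage or by the upper routine.
- The middle zone holds the points lowered by the upper routine or raised by the lower routine.
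- The bottom zone holds the points lowered in the first stage or by the lower routine.

A misordered or tied pair has its normal point in the top zone, or its anomaly in the bottom zone, or both points in the middle zone. Pairs of the first kind have mass $O(\delta)$. So do pairs of the second kind, by Lemma 4(iii).

An anomaly in the middle zone was either sent down or is counted by $\mathrm{fn}^+$. A normal point there was either sent up or is counted by $\mathrm{fp}^-$. By (4) and (5), both classes have mass $O(\sqrt\delta)$ in the middle zone. Pairs of the third kind therefore have mass $O(\delta)$, and $R/Z=O(\delta)$. ∎

**Proof of Theorem 3.** Here $\rho=1$ and $R/Z=1-\mathrm{AUC}$. All parameters below stay fixed as $P\to\infty$. The estimates stated to hold with probability $1-o(1)$ follow from the Azuma–Hoeffding inequality.

The stream opens with $\lfloor xP\rfloor$ packs of size two. Each has one anomaly, in a uniformly random position, and both experts output $1/2$. Given the past, the learner misorders or ties each pair with probability at least $1/2$. So with probability $1-o(1)$, Lemma 5(ii) gives $\theta$ with $\alpha,\beta\ge x/5$. From then on the experts bisect $(1/2,1)$ and $(0,1/2)$, and the stream ends with padding.

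Between the opening and the padding we place probes. A *$(p,q)$-probe* consists of $\lfloor(p+q)P\rfloor$ packs of size one, each independently anomalous with probability $p/(p+q)$. Call the probe *low* if at least half of the learner's scores on it are at most $\theta$, and *high* otherwise.

Each score is chosen before its outcome is drawn. Hence, with probability $1-o(1)$:

- the probe has class masses $p+o(1)$ and $q+o(1)$;
- if it is low, it adds at least $p/3$ to $\alpha$;
- if it is high, it adds at least $q/3$ to $\beta$.

Consider a plan of at most $h$ probes, whose parameters depend only on which earlier probes were low. It has at most $2^h$ branches, and each branch defines a random stream that does not depend on the learner. The probability that the learner follows a branch on that branch's stream equals the probability that the adaptive plan takes the branch. For some branch this is at least $2^{-h}$. Passing to a subsequence of $P$, we may keep this branch fixed.

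Suppose that the branch ensures $\alpha\beta\ge v$. Suppose also that the first bound in (3), evaluated at its total probe masses, is strictly less than $\varepsilon$. Discard the streams with atypical class masses, which have probability $o(1)$, and average over the rest. This gives
$$f(\varepsilon)\ge2^{-h}v/2.\tag{6}$$
In both plans below each class has mass less than $1$ before padding, so padding is possible.

(a) Put $K=\varepsilon^{1/3}/5$ and $x=K^2$. Use a $(K,K)$-probe. Follow it by a $(K,1/2)$-probe if it was high, and by a $(1/2,K)$-probe if it was low. Two different results ensure $\alpha\beta\ge K^2/9$. Two equal results ensure $\alpha\beta\ge(x/5)(1/6)=K^2/30$. The bound for the better expert is $x(x/2+2K)<3K^3<\varepsilon$. By (6), $f(\varepsilon)\ge K^2/240=\varepsilon^{2/3}/6000$.

(b) Fix $g\ge2$ and an integer $J\ge1$, and define $x$ by $x/5=g^{-J}/(12gJ)$. Maintain lower bounds $\alpha_0$ and $\beta_0$ on $\alpha$ and $\beta$, both initially equal to $x/5$. Use a $(3g\alpha_0,3g\beta_0)$-probe. Multiply $\alpha_0$ by $g$ if the probe is low, and $\beta_0$ by $g$ if it is high. Repeat until one of them has been multiplied $J$ times, which takes fewer than $2J$ probes.

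At the end, the larger of $\alpha_0$ and $\beta_0$ equals $1/(12gJ)$. Denote the smaller by $s$, so that $s\ge x/5$. The total probe masses are at most $6gJ\alpha_0$ and $6gJ\beta_0$, and both are at most $1/2$. The bound for the better expert is at most $x(x/2+6gJs)<4g^{-J}s$. By (6), there is $s\ge g^{-J}/(12gJ)$ with
$$f(4g^{-J}s)\ge\frac{4^{-J}s}{24gJ}.$$

Suppose that $f(\varepsilon)\le C\varepsilon^\sigma$ for small $\varepsilon$, where we may assume $1/2<\sigma\le1$. Substituting, and using the lower bound on $s$, gives
$$g^{(2\sigma-1)J}\le1152\,C\,(gJ)^2\,4^J$$
for all large $J$. This is false if $g$ is chosen with $g^{2\sigma-1}>4$. ∎

**Proof of Corollary 2.** On the stream of Theorem 1(b) we have $R\ge xZ/8$, so $R^*>uZ$. Hence $R\ge R^*/(4x)\ge\sqrt u\sqrt{ZR^*}/(4x)$. ∎

**Proof of Proposition 1.** Only the median-rank order needs the whole pack. The order of a single expert can be copied one observation at a time, by placing each new score between those of its neighbours.

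Copying the expert with the largest weight gives a cut of cost at most $N\bar c_t$. This replaces $48$ by $N$ in Lemmas 2 and 4, and proves the first claim.

Copying an expert drawn from $w_{t-1}$ gives expected cost $\bar c_t$. On a fixed stream, the weights, the end of the first stage and the votes do not depend on these draws. If the routines draw independently, then $\mathrm{fn}^+$ and $\mathrm{fp}^-$ are independent. All the bounds, including the product bound for the middle zone, therefore hold in expectation. ∎

**Proof of Proposition 2.** Put
$$U=PQ\,(2\,\mathrm{AUC}-1)=\sum_{l<j}(y_l-y_j)\,\mathrm{sgn}(\gamma_l-\gamma_j),$$
with the AUC defined as $1/2$ when $PQ=0$. Pairs within a pack contribute zero in expectation.

Consider an observation in pack $t$ with score $\gamma$. Averaging over its outcome, its pairs with the earlier packs contribute
$$\sum_l(y_l-p)\big(\mathbf 1[\gamma_l>\gamma]+\mathbf 1[\gamma_l\ge\gamma]-1\big).$$
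The part coming from $-1$ has mean zero. Each indicator selects a cut of every earlier pack, in an order fixed before the outcomes of that pack were drawn. So the expectation is at most $2(t-1)M_D$.

Equality holds for the learner that orders each pack by time and shrinks its interval as in Protocol 2, raising a cut that maximises $\sum(y_l-p)$. Hence $\max\mathbb EU=DT(T-1)M_D$. Finally, $PQ/(DT)^2\to p(1-p)$ in mean and $|2\,\mathrm{AUC}-1|\le1$, which gives the limit. ∎
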